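# A Randomized Auction for the Integer Assignment Problem in $\tilde O(N^{1/3}\log NC)$ Expected Rounds of $N$ Demand Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the assignment problem with $N$ persons, $N$ objects and integer values bounded by $C$. The values are accessible only through demand queries, which ask a person for a best object at quoted prices. We give a randomized algorithm that always finds an optimal assignment and uses $\tilde O(N^{1/3}\log NC)$ expected rounds of at most $N$ simultaneous queries, where $\tilde O$ hides powers of $\log N$. More generally, for $1\le T\le N^{1/3}$, it uses $\tilde O(T\log NC)$ expected rounds of at most $\lceil N^2/T^3\rceil$ queries. Different queries may quote different prices, and a person may receive several queries in one round. To our knowledge, no algorithm with $N$ queries per round and $o(\sqrt N)$ rounds was known, even for unweighted matching.

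## 1. Introduction

Auction methods solve the assignment problem by adjusting dual variables in response to bids. They never need the whole matrix of values in one place, and the persons can bid simultaneously. A bidding phase of Bertsekas' auction algorithm [1] consists of at most $N$ bids. With $\varepsilon$-scaling, that algorithm takes $O(NA\log NC)$ time, where $A$ is the number of admissible pairs, and the underlying analysis allows $O(N^2\log NC)$ bids. The sequential time has since been reduced to $O(\sqrt N A\log NC)$ [2], and to almost linear for polynomially bounded values [3]. There are also fast parallel algorithms that work on the entire matrix [4]. This paper concerns the parallel resource of the auction itself, the number of rounds of bids.

Nisan [5] formalized this resource in the *demand query model*. He obtained a maximum matching with $O(N^{3/2})$ sequential queries, and asked whether few rounds of few queries suffice for a randomized algorithm. For a $(1-\varepsilon)$-approximation, $O(\varepsilon^{-2}\log N)$ rounds of $N$ queries are enough [6]. Exact results are known in models with more powerful access:

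- Cutting planes use $\tilde O(N)$ queries on arbitrary sets of pairs, but ask them one after another [7].
- A maximum matching can be found in $N^{3/4+o(1)}$ streaming passes with $\tilde O(N)$ memory [8].
- The interior point method of Lee and Sidford [9] takes $\tilde O(\sqrt N)$ iterations, and gives that many rounds in the broadcast congested clique [10].

The interior point methods of [11], [12] take longer steps on sparse graphs, but finish with augmenting paths.

Our main result, Proposition 7, is that an optimal assignment for integer values can be found in

$$\tilde O(T\log NC)\ \text{ expected rounds of at most }\ \lceil N^2/T^3\rceil\ \text{ demand queries},\qquad 1\le T\le N^{1/3}.$$

With $N$ queries per round, the exponent of $N$ in the number of rounds is therefore $1/3$. Nisan [5, Corollary 2] showed that a *deterministic* algorithm with $T$ rounds needs $N^2/T^3$ queries per round, up to logarithmic factors. Our bound follows the same curve, but since the algorithm is randomized this does not prove it optimal. We do not improve the sequential time. The auctioneer performs a polynomial amount of central computation, prices are neither monotone nor common to all queries, and the logarithmic factors are large.

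The algorithm follows the minimizers of a penalized dual problem. The penalty is built from vectors of dimension $\tilde O(Nk)$, where $k$ is a parameter. Multiplying the objective by $1+\delta$ leaves the current point suboptimal by $\tilde O(1+\delta^2Nk)$. A short-step method would keep this error constant. We show that an error of almost $k^2$ can be repaired in polylogarithmically many rounds, because at that error the pairs already learned prevent every other slack from *decreasing* quickly. This permits $\delta\approx\sqrt{k/N}$. A random perturbation of the penalty ensures that few pairs are ever learned.

Several ingredients are known. The penalty is modeled on the Lewis weight barrier of [9], and we evaluate it by a damped form of the fixed point iteration of [13]. Its vectors are the rows of the matrix used in low-rank completion and bipartite rigidity [14], [15]. The count of learned pairs combines memoryless exponential shifts, as in [16], with an Occam's razor argument [17] and spectral sampling [18].

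Section 2 describes the algorithm for small values, and Section 3 proves that it is valid. Section 4 bounds the number of queries. Section 5 removes the restriction on the values by scaling.

## 2. Assignment by Means of Parallel Bids

Person $i$ has an integer value $a_{ij}$ for each object $j$ in a set $A(i)$, with $|a_{ij}|\le C$ and $C\ge1$. A *complete assignment* gives each person $i$ a distinct object of $A(i)$. We assume that one exists, and seek one of maximum total value $A^*$.

A *demand query* names a person $i$ and prices $p_j\in\mathbb R\cup\{\infty\}$. The answer is an object maximizing $a_{ij}-p_j$ over $A(i)$, or "none" if the maximum is not positive. The queries of a *round* are chosen before any of them is answered. We use queries only for *threshold tests*, which ask whether $a_{ij}\ge c_j$ for some $j$ in a given set, where the $c_j$ are integers. For such a test we quote $c_j-\frac12$ on the set and $\infty$ elsewhere.

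Until Section 5 we treat the *bounded problem*, in which all pairs are admissible and $|a_{ij}|\le10N$. Call the $n=2N$ persons and objects *nodes*. For $y\in\mathbb R^n$ and a pair $e=(i,j)$, put

$$s_e(y)=y_i+y_j-a_{ij},\qquad q(y)=\sum_v y_v .$$

We say that $y$ is *feasible* if all the slacks $s_e(y)$ are nonnegative. By duality, the minimum of $q$ over feasible vectors is $A^*$.

We assume that $N$ exceeds a large absolute constant, since otherwise all values can be read with $O(1)$ tests. A quantity is *negligible* if it is $n^{-\omega(1)}$. Fix an integer $k$ with $N^{1/3}\le k\le N$, and let

$$L=\lceil2\ln n\rceil,\qquad P=L^4,\qquad \theta=L^{-11},\qquad E=k^2/L^{21}.$$

**The penalty.** Choose unit vectors $g_v\in\mathbb R^k$, one for each node, such that

$$|g_u^\top g_v|\le\sqrt{3L/k}\qquad(u\ne v).\tag{1}$$

By Hoeffding's inequality, random vectors with entries $\pm1/\sqrt k$ satisfy (1) with probability at least $1-1/n$. We redraw them until they do.

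Let $\bar R$ be the least power of two that is at least $n^2$. The *scales* are the $O(L)$ powers of two in $[n^{-9},\bar R]$. A *term* $r=(e,R)$ consists of a pair and a scale.

Form a space with one block for each scale, where each block contains a copy of $\mathbb R^k$ for each node. Its dimension is $d=\Theta(nkL)$. For $r=((i,j),R)$, let $b_r$ be the unit vector in block $R$ that equals $g_j/\sqrt2$ at node $i$, equals $g_i/\sqrt2$ at node $j$, and is zero elsewhere. Put

$$x_r(y)=\chi_R(s_e(y)),\qquad \chi_R(s)=L\,\frac{R-s}{R+s}.$$

On $s\ge0$ the function $\chi_R$ is convex and decreasing, and

$$|\chi_R|\le L,\qquad |\chi_R'|\le 2L/R,\qquad s|\chi_R'(s)|\le L/2.\tag{2}$$

Draw independent exponential variables $\eta_r$ of mean $L^{-2}$. Redraw them all in the negligibly likely event that one exceeds 1. The algorithm makes no further random choices.

A *state* $(y,Q)$ consists of a feasible $y$ and a positive definite $d\times d$ matrix $Q$ that is block diagonal with respect to the scales. The *weight* of a term and the penalized cost are

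$$\tau_r=\big(\exp(x_r(y)+\eta_r)\;b_r^\top Qb_r\big)^P,\qquad
\Phi_t(y,Q)=t\,q(y)+\frac1P\sum_r\tau_r+\operatorname{tr}Q-\ln\det Q .$$

The *gap* of a state is $\Delta_t=\Phi_t-\min\Phi_t$. A term is *heavy* if $\tau_r\ge\exp(-L^2)$, and *light* otherwise. The total weight of the light terms is negligible. Since $\chi_R(2R)=-L/3$,

$$\text{if }Q\preceq I\text{ and }s_e(y)>2R,\text{ then }(e,R)\text{ is light.}\tag{3}$$

**The algorithm.** There are three kinds of phases. Only the first asks queries.

**Bidding Phase:** Find every pair that has a heavy term at the current state, together with its value. These pairs are *known* from then on. Section 4 gives the implementation.

**Matrix Phase:** Perform a bidding phase and form

$$W=I+\sum_{r\text{ heavy}}\tau_r\frac{b_rb_r^\top}{b_r^\top Qb_r},\qquad S=Q^{1/2}WQ^{1/2}.$$

If $\|S-I\|_F\le n^{-9}$, end the phase. Otherwise replace $Q^{-1}$ by $(1-\theta)Q^{-1}+\theta W$ and repeat.

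**Price Phase:** Let $\Phi^h_t$ be $\Phi_t$ with the currently light terms omitted. Find $z$ that minimizes $\Phi^h_t((1-\theta)y+\theta z,Q)$ to within $n^{-6}$, subject to

$$\|z\|_\infty\le6\bar R,\qquad s_e(z)\ge0\ \text{ for every pair $e$ with a heavy term.}$$

This is a convex problem that involves only known values. Replace $y$ by $(1-\theta)y+\theta z$, and then add $n^{-9}$ to every coordinate.

The algorithm starts with $y_v=2\bar R$ for all $v$, $Q=I$ and $t=n^{-4}$. Let

$$\delta=\sqrt{E/(8Ld)}\le1/4 .$$

While $t<n^4$, the algorithm multiplies $t$ by $1+\delta$, and then performs $L^{13}$ times a matrix phase followed by a price phase. At the end it performs one more bidding phase. It returns $y$ and a best complete assignment made of known pairs.

## 3. Properties of the Algorithm

Everything in this section holds for every choice of the $\eta_r$ in $[0,1]$. Throughout, $n^{-4}\le t\le2n^4$.

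We begin with an inequality between two states $(y,Q)$ and $(y',Q')$, marking quantities of the second with primes. Write $Q'=Q^{1/2}\exp(H)Q^{1/2}$ with $H$ symmetric. Let $v_r$ be the unit vector along $Q^{1/2}b_r$, and put $\bar S=Q+\sum_r\tau_rv_rv_r^\top$. The matrices $\bar S$ and $S$ differ only by the light terms.

From $\ln u\le2(\sqrt u-1)$ we get

$$\tau_r'-\tau_r\ge\tau_r\ln(\tau_r'/\tau_r)+\big(\sqrt{\tau_r'}-\sqrt{\tau_r}\big)^2.$$

Jensen's inequality gives $\frac1P\ln(\tau_r'/\tau_r)\ge x_r'-x_r+v_r^\top Hv_r$. Also $\operatorname{tr}Q'-\operatorname{tr}Q\ge\operatorname{tr}(QH)$ and $\ln\det Q'-\ln\det Q=\operatorname{tr}H$. Adding these relations, we obtain

$$\Phi_t'-\Phi_t\ \ge\ t(q'-q)+\sum_r\tau_r(x_r'-x_r)+\operatorname{tr}\big((\bar S-I)H\big)+\frac1P\sum_r\big(\sqrt{\tau_r'}-\sqrt{\tau_r}\big)^2.\tag{4}$$

We will also use the identity

$$\tau_r/(b_r^\top Qb_r)=\tau_r^{1-1/P}\exp(x_r+\eta_r).\tag{5}$$

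Its right side is at most $(1+\tau_r)\exp(L+1)$. Hence, whenever $\sum_r\tau_r\le3d$,

$$I+\sum_r\tau_r\,b_rb_r^\top/(b_r^\top Qb_r)\preceq n^6I.\tag{6}$$

**Proposition 1:** The function $\Phi_t$ has a minimizer $(y^*,Q^*)$ with the following properties.

(a) $\bar S^*=I$, $\ \sum_r\tau_r^*\le d$, and $n^{-6}I\preceq Q^*\preceq I$.

(b) $s_e^*>R/2$ for every pair $e$ and every scale $R<1/(tN)$.

(c) The numbers $f_e=t^{-1}\sum_R\tau^*_{(e,R)}|\chi_R'(s_e^*)|$ sum to 1 at every node.

(d) $\|y^*\|_\infty\le6\bar R$.

**Proof:** Adding a constant to $y$ at the persons and subtracting it at the objects changes nothing. We may therefore require the least object coordinate to be 0. The slacks on a complete assignment sum to $q(y)$ minus its value, so the level sets of $\Phi_t$ are now compact and a minimizer exists. Stationarity in $Q$ reads $\bar S^*=I$. Taking traces and using (6) gives the rest of (a).

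The Lagrange conditions in $y$ say that the $f_e$, increased by nonnegative multipliers on pairs with $s_e^*=0$, sum to 1 at every node. In particular $\sum_ef_e\le N$.

Suppose that $s_e^*\le R/2$. Then the weights of scale $R$ sum to at least $1/2$. Otherwise $\bar S^*=I$ would give $Q^*\succeq I/2$ in that block, and hence $\tau^*_{(e,R)}\ge1$. By (3), terms with slack at most $2R$ carry weight at least $1/3$ in this block, and for these $|\chi_R'|\ge2L/(9R)$. Thus $tN\ge1/R$, which proves (b). The smallest scale is below $1/(tN)$, so all slacks are positive, the multipliers vanish, and (c) follows.

By (c) and (3), every node has a pair of slack at most $2\bar R$. If $(i,j')$ and $(i',j)$ are such pairs, then

$$s^*_{ij}\le s^*_{ij'}+s^*_{i'j}-s^*_{i'j'}+40N\le4\bar R+40N.$$

With our normalization this gives (d). **Q.E.D.**

For $r=(e,R)$, define $\rho_r(y,y')=\min\{1,|s_e(y)-s_e(y')|/R\}$. The next result shows that states of small gap are close to each other, and that a small change of $t$ keeps the gap small.

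**Proposition 2:** (a) If two states both have gap at most $\Delta$, then

$$\sum_r\big(\sqrt{\tau_r}-\sqrt{\tau_r'}\big)^2\le4P\Delta,\qquad \sum_r\tau_r\rho_r(y,y')^2\le3P\Delta+n^{-9}.$$

If $\Delta\le2E$, then also $\sum_r\tau_r\le3d$.

(b) Every state satisfies $\Delta_{(1+\delta)t}\le\frac32\Delta_t+\frac12E$ and $t|q(y)-q(y^*)|\le2\Delta_t+Ld/2$.

**Proof:** Write $s$ and $s^*$ for the slacks of a term at $y$ and $y^*$. By Proposition 1(c),

$$t\big(q(y)-q(y^*)\big)=-\sum_r\tau_r^*\chi_R'(s^*)(s-s^*).\tag{7}$$

Applying (4) with the minimizer as the first state gives

$$\Delta_t\ge\sum_r\tau_r^*D_r+\frac1P\sum_r\big(\sqrt{\tau_r}-\sqrt{\tau_r^*}\big)^2,\tag{8}$$

where

$$D_r=\chi_R(s)-\chi_R(s^*)-\chi_R'(s^*)(s-s^*)=\frac{2LR\,(s-s^*)^2}{(R+s^*)^2(R+s)}.$$

The first bound in (a) follows from (8) and the triangle inequality.

If $s^*\le2R$, then $D_r\ge(L/18)\rho_r(y,y^*)^2$. The other terms are light at the minimizer. Hence $\sum_r\tau_r^*\rho_r(y,y^*)^2$ is at most $\Delta$ plus a negligible amount, and the same holds for $y'$. The rest of (a) now follows from $\tau_r\le2\tau_r^*+2(\sqrt{\tau_r}-\sqrt{\tau_r^*})^2$, the triangle inequality for $\rho_r$, and $4PE\le d$.

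For (b), put $w=|s-s^*|/(R+s^*)$ and $c=2LR/(R+s^*)\le2L$. Then $|\chi_R'(s^*)(s-s^*)|=cw$ and $D_r\ge cw^2/(1+w)$. For $0<\alpha\le1/4$ we have

$$\alpha w\le\frac{w^2}{2(1+w)}+\alpha^2,$$

as one checks separately for $w\le1$ and $w\ge1$. So (7) and (8) give

$$\alpha t\,|q(y)-q(y^*)|\le\Delta_t/2+2L\alpha^2d .$$

The choice $\alpha=1/4$ proves the second claim. The choice $\alpha=\delta$ shows that, for every state, $\Phi_{(1+\delta)t}(y,Q)-\Phi_{(1+\delta)t}(y^*,Q^*)$ lies between $-E/4$ and $\frac32\Delta_t+E/4$. This proves the first claim. **Q.E.D.**

Call a state *regular* for $t$ if

$$\Delta_t\le E,\qquad n^{-6}I\preceq Q\preceq I,\qquad\|y\|_\infty\le7\bar R,\qquad s_e(y)\ge n^{-9}\text{ for all }e.$$

**Proposition 3:** A matrix phase started at a regular state ends after $O(L^{13})$ updates. Each update decreases $\Phi_t$ and preserves regularity.

**Proof:** By (6), $I\preceq W\preceq n^6I$, so the bounds on $Q$ are preserved. Let $\sigma$ range over the eigenvalues of $S$, all of which are at least $n^{-6}$, and put

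$$\Gamma=\sum_\sigma\frac{(\sigma-1)^2}{1+\sigma}.$$

If an update takes place, then $\Gamma\ge n^{-18}/3$.

The new matrix is $Q'=Q^{1/2}YQ^{1/2}$, where $Y=(I+\theta(S-I))^{-1}$. Since $Y\preceq I/(1-\theta)$, the light weights at most double. Jensen's inequality gives $\tau_r'\le\tau_r\,v_r^\top Y^Pv_r$, and we also have $Y-I\preceq(Y^P-I)/P$. Up to a negligible amount, the change in $\Phi_t$ is therefore at most

$$\operatorname{tr}\big(S(Y^P-I)\big)/P-\ln\det Y.$$

Put $u=\theta(\sigma-1)$. Using $(1+u)^P\ge1+Pu>0$ and $\ln(1+u)\le u$, we bound the contribution of $\sigma$ by

$$u-\frac{\sigma u}{1+Pu}=-\frac{\theta(1-P\theta)(\sigma-1)^2}{1+P\theta(\sigma-1)}\le-\frac\theta2\,\frac{(\sigma-1)^2}{1+\sigma}.$$

Thus $\Phi_t$ decreases by at least $\theta\Gamma/3$.

On the other hand, $\operatorname{tr}Q+\frac1P\sum_{r\text{ heavy}}\tau_r$ is convex in $Q$ and has gradient $W$. Replace it by its tangent, drop the light terms, and minimize over $Q$. The minimum is attained at $W^{-1}$. This shows that, up to a negligible amount,

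$$\Phi_t(y,Q)-\min\Phi_t(y,\cdot)\le\sum_\sigma(\sigma-1-\ln\sigma)=O(L\Gamma).$$

Each update therefore removes a fraction $\Omega(\theta/L)$ of the left side. That side is at most $E$ initially, and at least $\theta n^{-18}/9$ whenever an update occurs. Hence there are $O(L^2/\theta)$ updates. **Q.E.D.**

The price phase ignores all light terms, so we must show that it cannot harm them. This is where the vectors $g_v$ are used.

**Proposition 4:** Suppose that a matrix phase has ended at a regular state of gap $\Delta$. Then the following price phase produces a regular state of gap at most $(1-\theta/2)\Delta+O(n^{-4})$.

**Proof:** Let $y^+=(1-\theta)y+\theta z$ be the vector found by the phase, before $n^{-9}$ is added.

*Step 1: the known part of the cost decreases.* Put $h_r=x_r(y^*)-x_r(y)$. By (2), $|h_r|\le2L\rho_r(y,y^*)$. Apply (4) with the minimizer as the second state. We have $\|\bar S-I\|_F\le2n^{-9}$, and the bounds on $Q$ and $Q^*$ give $\|H\|_F=O(L\sqrt d)\le n^2$. Hence

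$$t(q^*-q)+\sum_r\tau_rh_r\le-\Delta+n^{-6}.$$

By convexity, moving from $y$ to $(1-\theta)y+\theta y^*$ increases $x_r$ by at most $\theta h_r$. Since $P\theta|h_r|\le1$, Proposition 2(a) bounds the resulting change in $\Phi_t$ by

$$\theta(-\Delta+n^{-6})+P\theta^2\sum_r\tau_rh_r^2\le-\theta\Delta+12P^2L^2\theta^2\Delta+O(n^{-6}).$$

The choice $z=y^*$ is allowed in the price phase, and $P^2L^2\theta=1/L$. Therefore

$$\Phi_t^h(y^+,Q)\le\Phi_t(y,Q)-\theta\Delta/2+O(n^{-6}).\tag{9}$$

*Step 2: no slack loses a fraction $L^{-6}$ of its value.* Suppose otherwise. Let $y'$ be the first point on the segment from $y$ to $y^+$ at which some pair $e=(i,j)$ has $s_e(y')=(1-L^{-6})s_e(y)$.

Then $y'$ is feasible. By (2), no $x_r$ has grown by more than $L^{-5}$, so no weight has more than doubled. The light terms thus remain negligible. By (9) and the convexity of $\Phi^h_t$ in $y$, the state $(y',Q)$ has gap at most $2E$. Proposition 2(a) gives

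$$\sum_r\tau_r\,\rho_r(y,y')^2\le7PE.\tag{10}$$

For the rest of this step, weights and slacks refer to $(y,Q)$.

A pair with a heavy term loses at most a fraction $\theta$ of its slack, so all terms of $e$ are light. No slack changes by more than $26\theta\bar R$, so $s_e<\bar R/L$. We can therefore choose a scale $R$ with $Ls_e\le R<2Ls_e$.

Let $u=y'-y$ at persons and $u=y-y'$ at objects. The slack of a pair $(i',j')$ changes by $u_{i'}-u_{j'}$. In particular $u_j-u_i=L^{-6}s_e$. Put $\beta=2\theta R$. The interval $[u_i+\beta,\,u_j-\beta]$ has length at least $R/(4L^7)$. Let $\varphi$ be the function that is 0 to the left of this interval, 1 to its right, and affine on it. Write $\varphi_v=\varphi(u_v)$, so that $\varphi_i=0$ and $\varphi_j=1$.

Consider a heavy term $r=((i',j'),R)$. By (3), its slack decreases by at most $\beta$. There are three cases.

- If $i'=i$, then $u_{j'}\le u_i+\beta$, so $\varphi_{j'}=\varphi_{i'}=0$.
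- If $j'=j$, then $u_{i'}\ge u_j-\beta$, so $\varphi_{i'}=\varphi_{j'}=1$.
- Otherwise we use the bound $|\varphi_{j'}-\varphi_{i'}|\le4L^7\rho_r(y,y')$.

Define a vector $X$ in block $R$ by

$$X_{i'}=-\varphi_{i'}\,(g_{i'}^\top g_i)\,g_j\ \text{ at persons},\qquad X_{j'}=\varphi_{j'}\,(g_{j'}^\top g_j)\,g_i\ \text{ at objects}.$$

Then $\|X\|^2\le n$, and for every term $r=((i',j'),R)$,

$$b_r^\top X=(\varphi_{j'}-\varphi_{i'})(g_{i'}^\top g_i)(g_{j'}^\top g_j)/\sqrt2 .$$

For $r_0=(e,R)$ this equals $1/\sqrt2$. For a heavy term it vanishes in the first two cases. In the third case, (1) bounds its absolute value by $12L^8\rho_r(y,y')/k$.

Since $r_0$ is light and $x_{r_0}\ge L-2$, we have $b_{r_0}^\top Qb_{r_0}\le\exp(2-L)$. For heavy terms, (5) gives $1/(b_r^\top Qb_r)\le\exp(L+2)$. The stopping rule of the matrix phase gives $Q^{-1}\preceq2W$. The Cauchy–Schwarz inequality and (10) now yield

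$$\frac12\le(b_{r_0}^\top Qb_{r_0})(X^\top Q^{-1}X)\le2\exp(2-L)\Big(n+\exp(L+2)\,\frac{144L^{16}}{k^2}\,7PE\Big)=O(1/L).$$

This is a contradiction.

*Step 3.* By Step 2, $y^+$ is feasible and the light weights have at most doubled. So (9) also holds with $\Phi_t$ on the left. Adding $n^{-9}$ to every coordinate restores the lower bound on the slacks, decreases all weights, and increases $tq$ by at most $2n^{-4}$. The other conditions of regularity are preserved because $\theta E\gg n^{-4}$ and $\theta\bar R\ge n^{-9}$. **Q.E.D.**

**Proposition 5:** The algorithm performs $\tilde O(\sqrt{N/k})$ bidding phases, all at regular states. It returns an optimal assignment and a feasible $y$ with $q(y)\le A^*+1$.

**Proof:** Initially all terms are light by (3). Since $\min\Phi_t\ge tA^*+d$, the initial gap is at most 1.

If the gap is at most 1 before $t$ is increased, then it is at most $E$ afterwards, by Proposition 2(b). By Propositions 3 and 4, the next $L^{13}$ pairs of phases preserve regularity and reduce the gap to at most

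$$E\exp(-L^2/2)+O(n^{-4}/\theta)\le n^{-2}.$$

There are $O(L/\delta)=\tilde O(\sqrt{N/k})$ values of $t$, which gives the number of phases.

Now consider the final value $t\ge n^4$. By (2), the fractional assignment $f$ of Proposition 1(c) satisfies

$$q(y^*)-\sum_ef_ea_e=\sum_ef_es_e^*\le Ld/(2t)=o(1).$$

Thus both $q(y^*)$ and the value of $f$ are within $o(1)$ of $A^*$. By Proposition 2(b), so is $q(y)$.

We next bound the part of $f$ on unknown pairs. Their terms are light at the final state. By (8), their weights $\tau_r^*$ sum to at most $3Pn^{-2}$. Terms with $s_e^*>2R$ contribute negligibly to $f$. Proposition 1(b) gives $s_e^*\ge1/(4tN)$, so the remaining terms have $|\chi_R'|\le2L/R\le16LtN$. The total of $f$ on unknown pairs is therefore $O(LPN/n^2)=o(1)$.

Write $f$ as a convex combination of complete assignments. Those that use an unknown pair have total coefficient $o(1)$. Since the values are integers, the nonoptimal ones also have total coefficient $o(1)$. Hence some optimal assignment consists of known pairs. **Q.E.D.**

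## 4. Parallel Implementation

At a given state, the weight of a term is an increasing function of the value of its pair. The auctioneer can therefore compute integers $c_{ij}$ such that $(i,j)$ has a heavy term exactly when $a_{ij}\ge c_{ij}$.

A bidding phase starts with one threshold test per person, on all of that person's unknown pairs. Every set that receives a positive answer is halved, and both halves are tested in the next round. Once the individual pairs have been isolated, their values are found by simultaneous binary searches. A phase that finds $J$ new pairs thus uses

$$O(L)\text{ rounds and }O(N+JL)\text{ queries.}\tag{11}$$

It remains to count the known pairs. The states depend on the $\eta_r$, so we cannot treat them as fixed. We show instead that the entire run has a short approximate description, and take a union bound over descriptions.

We use the matrix Chernoff bound [19, Theorem 1.1] in the following form. Let $Z_l$ be independent random positive semidefinite $d\times d$ matrices, with $G=\sum_l\mathbb EZ_l\succ0$ and $Z_l\preceq\kappa G$. Then, for $0<\varepsilon<1$,

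$$(1-\varepsilon)G\preceq\sum_lZ_l\preceq(1+\varepsilon)G$$

except with probability at most $2d\exp(-\varepsilon^2/(3\kappa))$. Constant summands need not obey the bound $\kappa G$, since they can be subdivided.

**Proposition 6:** The expected number of known pairs at termination is $\tilde O(Nk+N\sqrt{N/k})$.

**Proof:** Fix the values $a_e$ and the vectors $g_v$. Let $(y_m,Q_m)$ be the state at the $m$th bidding phase, and put

$$\psi_r=\max_m\big\{x_r(y_m)+\ln(b_r^\top Q_mb_r)\big\}.$$

We claim that there are a number $B=\tilde O(Nk+N\sqrt{N/k})$ and a decoding rule, both independent of $\eta$, with the following property. For every $\eta$ with entries in $[0,1]$, some string of $B$ bits decodes to a vector $\tilde\psi$ with $\|\tilde\psi-\psi\|_\infty\le L^{-2}$.

*Variation of the weights.* Fix $\eta$, and hence the whole run. Let $K=L^{12}$. Put $\mu_r(m)=K\tau_r(m)^{1-1/P}\exp(\eta_r)$ if $r$ is heavy at phase $m$, and $\mu_r(m)=0$ otherwise. Initially $\mu=0$. By (5),

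$$W_m=I+\frac1K\sum_r\mu_r(m)\exp(x_r(y_m))\,b_rb_r^\top .\tag{12}$$

Two consecutive states have gap at most $E$ for a common $t$. Proposition 2(a) and the Cauchy–Schwarz inequality give

$$\sum_r|\tau_r(m+1)-\tau_r(m)|=O(\sqrt{PEd}).$$

The function $\tau^{1-1/P}$ has derivative at most 2 on the heavy range, and is negligible at the lower end of that range. There are $\tilde O(\sqrt{d/E})$ bidding phases. Consequently

$$\sum_m\sum_r|\mu_r(m+1)-\mu_r(m)|=\tilde O(d).\tag{13}$$

*Rounding.* For this argument only, draw independent $U_r$ uniformly from $[0,1)$, and put $\tilde\mu_r(m)=\lfloor\mu_r(m)+U_r\rfloor$. Then $\mathbb E\tilde\mu_r(m)=\mu_r(m)$, and the expected total variation of $\tilde\mu$ equals the sum in (13). Define $\tilde W_m$ by (12) with $\tilde\mu$ in place of $\mu$, and write $M_m=Q_m^{-1}$.

Each Bernoulli summand of $\tilde W_m$ is bounded by

$$K^{-1}\exp(x_r)\,b_rb_r^\top\preceq K^{-1}\tau_r^{1/P}M_m\preceq(2/K)M_m,$$

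because $\tau_r\le3d$. Apply the matrix Chernoff bound to $M_m+\tilde W_m$ with $\varepsilon=L^{-5}$. Except with negligible probability, for all $m$,

$$-L^{-5}(M_m+W_m)\preceq\tilde W_m-W_m\preceq L^{-5}(M_m+W_m).\tag{14}$$

By Markov's inequality, we can fix the $U_r$ so that (14) holds and $\tilde\mu$ has total variation $\tilde O(d)$.

*Accumulated error.* Define $\tilde M$ by the same recursion as $M$, with $\tilde W$ in place of $W$. Price phases change neither matrix, so we index here by matrix updates alone. We have

$$M_j=(1-\theta)^jI+\sum_{l<j}\omega_lW_l,\qquad\omega_l=\theta(1-\theta)^{j-1-l}.$$

Thus $\sum_l\omega_lW_l\preceq M_j$. Moreover $(1-\theta)^{j-l}M_l\preceq M_j$, so the last $L^2/\theta$ summands of $\sum_l\omega_lM_l$ total at most $2L^2M_j$. The earlier ones are negligible, since $I\preceq M_l\preceq n^6I$. By (14), $\tilde M_j$ approximates $M_j$ spectrally within a factor $1\pm O(L^{-3})$.

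*The description.* For each bidding phase, record:

- the kind of update that follows it;
- the unit changes in $\tilde\mu$;
- the vector $y_m$, rounded up to multiples of $n^{-12}$.

This takes $\tilde O(d+n\sqrt{N/k})$ bits in all. The rounding changes each $x_r$ by at most $n^{-2}$. Without using $\eta$, a decoder can now compute $x_r(y_m)$ and $\ln(b_r^\top Q_mb_r)$ to within $O(L^{-3})$, for all $r$ and $m$. This proves the claim.

*Counting.* The largest weight that term $r$ has at any bidding phase is $\exp(P(\psi_r+\eta_r))$, and this is at most $3d$. Therefore

$$\tilde\psi_r+\eta_r\le2L^{-2}\ \text{ for all }r,\qquad \tilde\psi_r+\eta_r\ge-2L^{-2}\ \text{ if $r$ is ever heavy}.$$

Fix a string, and let the $\eta_r$ be independent exponential variables. Given that $\tilde\psi_r+\eta_r\ge-2L^{-2}$, this sum exceeds $2L^{-2}$ with probability at least $\exp(-4)$, by the memoryless property. The probability that at least $J$ terms reach $-2L^{-2}$ while none exceeds $2L^{-2}$ is thus at most $(1-\exp(-4))^J$.

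Take $J=100(B+L)$ and sum over the $2^B$ strings. Conditioning on all $\eta_r\le1$ at most doubles the result. Hence fewer than $J$ terms are ever heavy, except with probability at most $n^{-2}$. Since there are only $N^2$ pairs, the bound on the expectation follows. **Q.E.D.**

## 5. Complexity Results

We pass to arbitrary integer values by bit scaling, as in [2]. First give every inadmissible pair the value $-(2NC+1)$, so that no optimal assignment uses one. Let $a^{(h)}_e=\lfloor a_e/2^h\rfloor$, where $h$ decreases from $\lceil\log_2(2NC+1)\rceil$ to 0. The first of these problems is bounded.

Suppose that $y$ is feasible for $a^{(h+1)}$ and that $q(y)$ is within 1 of the optimum. Put

$$w_v=\lceil2y_v\rceil,\qquad a'_{ij}=a^{(h)}_{ij}-w_i-w_j,\qquad\bar a_{ij}=\max\{a'_{ij},-10N\}.$$

Then $a'_{ij}\le1$, and the optimal value for $a'$ is at least $-2N-2$. An assignment containing a pair with $\bar a_{ij}=-10N$ has $\bar a$-value less than $-9N$. Hence $\bar a$ defines a bounded problem with the same optimal value and the same optimal assignments as $a'$. We solve it by the algorithm of Section 2. Adding $w$ to the returned vector gives a feasible vector for $a^{(h)}$ that is within 1 of the optimum.

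Each condition $\bar a_{ij}\ge c$ either holds automatically, or is equivalent to $j\in A(i)$ and $a_{ij}\ge c'$ for a known integer $c'$. A threshold test for $\bar a$ therefore costs at most one demand query.

There are $O(\log NC)$ bounded problems. By Propositions 5 and 6 and by (11), each takes $\tilde O(\sqrt{N/k})$ rounds and an expected $\tilde O(Nk+N\sqrt{N/k})$ queries. For $1\le T\le N^{1/3}$ and $k=\lceil N/T^2\rceil$, these bounds become $\tilde O(T)$ and $\tilde O(N^2/T^2)$. Dividing every round into batches of at most $\lceil N^2/T^3\rceil$ queries adds an expected $\tilde O(T)$ rounds per problem. This proves the main result.

**Proposition 7:** Consider an assignment problem with $N$ persons and integer values $|a_{ij}|\le C$ that has a complete assignment. For every $T$ with $1\le T\le N^{1/3}$, there is a randomized algorithm that always returns an optimal assignment, asks at most $\lceil N^2/T^3\rceil$ demand queries per round, and uses an expected

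$$\tilde O(T\log NC)$$

rounds. In particular, an expected $\tilde O(N^{1/3}\log NC)$ rounds of at most $N$ queries suffice.

Between rounds, the auctioneer performs linear algebra in dimension $d$ and minimizes explicit convex functions to inverse polynomial accuracy. This takes polynomially many operations on real numbers, counting exponentials and logarithms as operations.

Maximum bipartite matching is the case of values 0 and 1 on all pairs. A threshold test then asks whether a person has a neighbor in a given set. Proposition 7 therefore also gives an exact maximum matching in an expected $\tilde O(N^{1/3})$ rounds of $N$ queries in the unweighted model of [5].
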